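# LONG SELF-ADAPTIVE STEPS FOR THE SPLIT COMMON NULL POINT PROBLEM, WITH AND WITHOUT AN ESTIMATE OF THE OPERATOR NORM

Claude

*Autonomous unpublished manuscript*

*Abstract.* We ask what an estimate $\|A\|\le L$ of the operator norm adds to the simultaneous resolvent method for consistent split common null point problems in Hilbert spaces. The step size may be any positive continuous function of the norms and inner product of the current residuals, with no memory of earlier iterations. A step is called long if it exceeds twice the self-adaptive step of Wang. For split feasibility and split minimization problems, we give explicit convergent rules that use $L$ to take long steps, and we determine exactly the residuals at which this is possible. Without $L$, a long step at a single configuration of residuals produces a periodic orbit on some finite-dimensional polyhedral split feasibility problem. For general maximal monotone operators, we characterize the rules that converge on all problems. None of them takes long steps, whether or not $L$ is known.

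*Keywords and phrases:* Split common null point problem, split feasibility problem, self-adaptive step size, operator norm, periodic orbit.

*Mathematics subject classification (2020):* 47H05, 47J25, 65K10, 90C25.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given maximal monotone operators $B_i$ on $H_i$, the split common null point problem of Byrne et al. [4] is to

$$\text{find } x\in H_1 \text{ with } 0\in B_1x \text{ and } 0\in B_2(Ax). \tag{1.1}$$

It is a *split minimization problem* if $B_1,B_2$ are subdifferentials of proper lower semicontinuous convex functions. Normal cones of closed convex sets $C,Q$ give the *split feasibility problem* of Censor and Elfving [6], which asks for $x\in C$ with $Ax\in Q$. All problems in this paper are assumed to have a nonempty solution set $\Pi$.

The step size in [4] is restricted in terms of $\|A\|$. For feasibility problems, López et al. [10] avoided this norm by using a step of Polyak type [12], and Wang [16] did so for a simultaneous iteration with directed operators. Dilshad, Akram and Ahmad [7] studied the latter iteration for (1.1). Fix $\lambda>0$, write $J_i=(I+\lambda B_i)^{-1}$, and associate with $x\in H_1$ the quantities

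$$a=x-J_1x,\quad r=Ax-J_2Ax,\quad b=A^*r,\quad u=a+b,\quad \rho=\|r\|,\quad R=\|a\|^2+\rho^2 .$$

The iteration is $x\mapsto x-\gamma u$. Two formulas for $\gamma$ occur in [7]:

$$\gamma_P=\frac{\|a\|^2+\|b\|^2}{\|u\|^2},\qquad \gamma_W=\frac{R}{\|u\|^2}. \tag{1.2}$$

The first is printed in the algorithms. The second, which is Wang's step, is used in the proofs. Neither contains $\|A\|$. This leads us to ask:

*Which formulas in these residuals give a convergent method, and does an estimate of $\|A\|$ allow any step that is impossible without it?*

The results known to us give sufficient conditions. They multiply a step of Polyak type by a factor below $2$ and use Fejér monotonicity; see [10, 16] and the account of Cegielski, Reich and Zalas [5]. We therefore call a step *long* if $\gamma>2\gamma_W$. For continuous formulas without memory (Definition 1.2), we settle whether long steps are compatible with convergence on all problems of each class:

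| Class of problems | A bound $\Vert A\Vert\le L$ is known | No bound is known |
|---|---|---|
| Split feasibility or minimization | Yes, on an exactly determined region (Theorems 2.1, 2.2) | No (Theorem 2.3) |
| Maximal monotone operators | No (Theorem 2.4) | No (Theorem 2.4) |

Theorem 2.4 is a necessary and sufficient condition for convergence. It shows that $\gamma_P$ works for all problems with $\|A\|\le L$ if and only if $L<\sqrt2$.

In gradient descent, steps beyond the classical bound have been obtained from schedules depending on the iteration number [2, 9] and from earlier iterates [11]. Our rules have access to neither. Splitting methods with constant coefficients are characterized in [1, 13], whereas our coefficient is a nonlinear function of the residuals. We borrow the idea of realizing finite data by a convex set from Taylor et al. [15], and that of disproving convergence by interpolated cycles from Goujaud et al. [8]. Here the step function is arbitrary, and the main difficulty is to close a cycle exactly.

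We use the following standard facts [3]. The resolvents of maximal monotone operators are exactly the everywhere defined firmly nonexpansive maps, and $J$ is firmly nonexpansive if and only if $I-J$ is. Hence

$$\langle a,x-p\rangle\ge\|a\|^2,\qquad \langle b,x-p\rangle\ge\rho^2\qquad(p\in\Pi). \tag{1.3}$$

If $B_i$ is a subdifferential, then $I-J_i$ is the gradient of a convex function, a multiple of the Moreau envelope. By the demiclosedness principle, $x_k\rightharpoonup x$ and $R(x_k)\to0$ imply $x\in\Pi$. By Opial's lemma, a sequence converges weakly to a point of $\Pi$ if its weak cluster points lie in $\Pi$ and its distance to each point of $\Pi$ converges.

**DEFINITION 1.1.** Let $a,b$ be vectors in a Hilbert space and $\rho\ge0$. Put $u=a+b$ and $R=\|a\|^2+\rho^2$. The triple $d=(a,b,\rho)$ is a *datum* if $R>0$, if $b=0$ whenever $\rho=0$, and if

$$W(d)=\{z:\ \langle a,z\rangle\ge\|a\|^2,\ \langle b,z\rangle\ge\rho^2\}\neq\emptyset .$$

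We identify $d$ with $(\|a\|,\|b\|,\langle a,b\rangle,\rho)\in\mathbb R^4$. The set of all data is $D_\infty$. For $0<L<\infty$, the subset where $\|b\|\le L\rho$ is $D_L$.

By (1.3), each $x\notin\Pi$ in a problem with $\|A\|\le L$ has a datum $d(x)\in D_L$. Every datum has $u\ne0$. We call $d$ *independent* if $a,b$ are linearly independent. Otherwise $a,b$ are nonnegative multiples of one vector, and $d$ is a limit of independent data in the same $D_L$ with $\langle a,b\rangle\ge0$. Put

$$\gamma_*(d)=\min_{z\in W(d)}\frac{\langle u,z\rangle}{\|u\|^2}\ \ge\ \gamma_W(d).$$

Equality holds if $d$ is independent or one of $a,b$ vanishes. In the remaining case, $\gamma_*=\max\{\|a\|,\rho^2/\|b\|\}/\|u\|$. Multiplying a minimizer by a factor at least $1$ shows that

$$\gamma\ge2\gamma_*(d)\ \Longrightarrow\ 2\langle u,z\rangle=\gamma\|u\|^2\ \text{ for some } z\in W(d)\cap\operatorname{span}\{a,b\}. \tag{1.4}$$

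**DEFINITION 1.2.** For $0<L\le\infty$, a *rule* on $D_L$ is a continuous function $\Gamma:D_L\to(0,\infty)$. It is *long at* $d$ if $\Gamma(d)>2\gamma_W(d)$. For a problem with $\|A\|\le L$, it defines

$$Tx=x-\Gamma(d(x))\,u(x)\quad(x\notin\Pi),\qquad Tx=x\quad(x\in\Pi).$$

The case $L=\infty$ expresses that no estimate of $\|A\|$ is available.

## 2. Main results

We consider the two iterations of [7] with an arbitrary rule, omitting their stopping tests.

**ALGORITHM 2.1.** Take $x_0\in H_1$ and compute $x_{n+1}=Tx_n$.

**ALGORITHM 2.2.** Take $x_0,w\in H_1$ and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Compute

$$x_{n+1}=\alpha_nw+(1-\alpha_n)Tx_n .$$

We say that Algorithm 2.1 *converges* on a problem if it converges weakly to a solution for every $x_0$. Algorithm 2.2 *converges* if it converges strongly to $P_\Pi w$ for all permitted $x_0,w,\{\alpha_n\}$.

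Our first lemma adapts the usual convergence arguments to a perturbed distance.

**LEMMA 2.1.** *Let $h:H_1\to\mathbb R$ be differentiable. For $p\in\Pi$, put $V_p=\frac12\|\cdot-p\|^2+h$ and $\varepsilon_p=V_p-V_p\circ T$. Assume, for every $p\in\Pi$, that*

*(i) $V_p$ is convex, $V_p\ge\kappa\|\cdot-p\|^2$ for some $\kappa>0$, and $\varepsilon_p\ge0$;*

*(ii) along every bounded sequence on which $\varepsilon_p\to0$, also $R\to0$, $h\to0$ and $\nabla h\to0$.*

*Then both algorithms converge.*

*Proof.* In Algorithm 2.1, $V_p(x_n)$ is nonincreasing. Thus $\{x_n\}$ is bounded and $\varepsilon_p(x_n)\to0$. By (ii), its weak cluster points lie in $\Pi$ and $\|x_n-p\|$ converges. Opial's lemma applies.

For Algorithm 2.2, take $p=P_\Pi w$ and drop the subscript $p$. Convexity gives $V(x_{n+1})\le\max\{V(w),V(x_n)\}$, so $\{x_n\}$ is bounded. Put

$$t_n=V(Tx_n),\qquad \beta_n=\frac{\alpha_n}{1-\alpha_n},\qquad q_n=V(x_n)+\langle\nabla V(x_n),w-x_n\rangle\le V(w).$$

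Since $x_{n+1}-Tx_n=\beta_n(w-x_{n+1})$, convexity also gives

$$t_{n+1}+\varepsilon(x_{n+1})=V(x_{n+1})\le t_n+\beta_n\big(q_{n+1}-V(x_{n+1})\big)\le t_n+\beta_n(q_{n+1}-t_{n+1}). \tag{2.1}$$

Along a subsequence on which $\varepsilon(x_n)\to0$, all weak cluster points lie in $\Pi$ and

$$q_n=\langle x_n-p,w-p\rangle-\tfrac12\|x_n-p\|^2+o(1).$$

Hence $\limsup q_n\le0$ along any such subsequence.

Fix $\eta>0$. It follows that $\varepsilon(x_n)$ is bounded away from zero on the large indices with $q_n>\eta$. As $\beta_n\to0$ and $q_n\le V(w)$, we have $\beta_nq_{n+1}-\varepsilon(x_{n+1})\le\beta_n\eta$ for all large $n$. Then (2.1) yields $t_{n+1}\le(1-\alpha_n)t_n+\alpha_n\eta$, so $\limsup t_n\le\eta$. Therefore $Tx_n\to p$ and $x_n\to p$. $\square$

We now construct rules with long steps. Write $c_+=\max\{c,0\}$.

**THEOREM 2.1.** *Let $\|A\|\le L<\infty$. Either let $B_1$ be a subdifferential and put $(v,\ell)=(a,L)$, or let $B_2$ be a subdifferential and put $(v,\ell)=(b/L^2,1/L)$. Let $0<\omega<2$, and let $c\in\mathbb R$ satisfy $c^2\ell^2<4(1+c)$. Then*

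$$\Gamma=\omega\,\frac{R+c\langle v,u\rangle}{(1+c_+)\|u\|^2} \tag{2.2}$$

*is a rule on $D_L$, and both algorithms converge with this rule.*

*Proof.* Put $N=R+c\langle v,u\rangle$ and $t=\|b\|/L\le\rho$. In the two cases we have, respectively,

$$N\ge\big[(1+c)\|a\|^2-|c|\ell\|a\|\rho+\rho^2\big],$$

$$N\ge\big[\|a\|^2-|c|\ell\|a\|t+(1+c)t^2\big]+(\rho^2-t^2).$$

The bracketed forms are positive definite. Hence $N\ge\delta R$ on $D_L$ for some $\delta>0$, and $\Gamma$ is a rule.

In both cases $x\mapsto v(x)$ is the $1$-Lipschitz gradient of a convex function $g$, and it vanishes on $\Pi$. Normalize $g$ by $\min g=0$. For $p\in\Pi$ and $\gamma>0$,

$$0\le g(x)\le\min\{\tfrac12\|x-p\|^2,\ \langle v,x-p\rangle\}, \tag{2.3}$$

$$0\le g(x-\gamma u)-g(x)+\gamma\langle v,u\rangle\le\tfrac12\gamma^2\|u\|^2. \tag{2.4}$$

We apply Lemma 2.1 with $h=cg$. The hypothesis forces $c>-1$, so $V_p$ is convex and $V_p\ge\frac12\min\{1,1+c\}\|\cdot-p\|^2$. For $x\notin\Pi$, (1.3) and (2.4) give

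$$\varepsilon_p(x)\ge\Gamma N-\frac{1+c_+}{2}\Gamma^2\|u\|^2=\frac{\omega(2-\omega)N^2}{2(1+c_+)\|u\|^2}.$$

Since $\|u\|^2\le(1+L^2)R$, this is at least a positive constant times $R$. Along a bounded sequence with $R\to0$ we have $v\to0$, and then $g\to0$ by (2.3). Thus the lemma applies. $\square$

**REMARK 2.1.** Take $v=a$ and $c=-k/L$ with $0<k<2$, which is permitted for large $L$. At the datum with $\|a\|=\rho=1$, $\|b\|=L$ and $\langle a,b\rangle=-\theta L$, where $0<\theta<1$, we get

$$\Gamma/\gamma_W=\tfrac{\omega}{2}\,(2+k\theta-k/L).$$

For large $L$ this ratio can be made arbitrarily close to $4$, twice the usual limit.

We next show that the rules (2.2) account for every datum at which a long step is possible. A *polyhedral problem* will mean a split feasibility problem in finite-dimensional spaces, with $C,Q$ polyhedra and $A$ a positive multiple of a linear isometry. A rule on $D_L$ is *acyclic* if $T$ has no periodic orbit outside $\Pi$ for any polyhedral problem with $\|A\|\le L$. A rule for which Algorithm 2.1 converges on all these problems is acyclic.

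**LEMMA 2.2.** *Let $\Gamma$ be an acyclic rule on $D_L$, where $0<L\le\infty$. At every datum with $\langle a,u\rangle\ge0$ and $\langle b,u\rangle\ge0$,*

$$\Gamma\|u\|^2\le2\max\{R,\ \langle a,u\rangle,\ L^{-2}\langle b,u\rangle\},$$

*where $\infty^{-2}=0$.*

*Proof.* Suppose the inequality fails at $d$, and put $\gamma=\Gamma(d)$. By continuity we may assume that $d$ is independent. If $L=\infty$, replace it by a finite value so large that $d\in D_L$ and the inequality still fails.

Let $E=\operatorname{span}\{a,b\}$ and choose $z$ by (1.4). Let $U$ be the reflection of $E$ in $u^\perp$, extended to $E\times\mathbb R$ by the identity on $\mathbb R$. Then $Uz=z-\gamma u$. Define

$$Ax=(Lx,0),\qquad r=\Big(b/L,\ \sqrt{\rho^2-\|b\|^2/L^2}\Big),$$

$$C=\{y\in E:\ \max(\langle a,y\rangle,\langle Ua,y\rangle)\le\langle a,z-a\rangle\},$$

$$Q=\{y\in E\times\mathbb R:\ \max(\langle r,y\rangle,\langle Ur,y\rangle)\le\langle r,Az-r\rangle\}.$$

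Since $z\in W(d)$, the origin is a solution. Moreover,

$$\langle a-Ua,z-a\rangle=\frac{\langle a,u\rangle}{\|u\|^2}\big(\gamma\|u\|^2-2\langle a,u\rangle\big)\ge0,$$

$$\langle r-Ur,Az-r\rangle=\frac{\langle b,u\rangle}{\|u\|^2}\big(\gamma\|u\|^2-2L^{-2}\langle b,u\rangle\big)\ge0.$$

Thus $z-a\in C$ and $Az-r\in Q$, and these points are $P_Cz$ and $P_QAz$. Hence $d(z)=d$ and $Tz=Uz\neq z$. By symmetry $TUz=z$, which contradicts acyclicity. $\square$

**THEOREM 2.2.** *Let $0<L<\infty$ and $d\in D_L$. The following are equivalent.*

*(i) At least one of the four inequalities*

$$0\le\langle a,u\rangle\le R,\qquad 0\le\langle b,u\rangle\le L^2R \tag{2.5}$$

*fails at $d$.*

*(ii) Some rule on $D_L$ is long at $d$ and makes both algorithms converge on every split minimization problem with $\|A\|\le L$.*

*(iii) Some acyclic rule on $D_L$ is long at $d$.*

*Proof.* Under (i), one of the vectors $v=a$ and $v=b/L^2$ satisfies $\langle v,u\rangle<0$ or $\langle v,u\rangle>R$. Take a small $c<0$ in the first situation and a small $c>0$ in the second. Then $R+c\langle v,u\rangle>(1+c_+)R$. So (2.2) is long at $d$ when $\omega$ is close to $2$, and Theorem 2.1 gives (ii). Clearly (ii) implies (iii). Finally, (iii) implies (i) by Lemma 2.2. $\square$

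The condition $\langle a,u\rangle<0$ does not involve $L$. At such a datum, every finite estimate of the norm permits a long step, however crude the estimate is. We shall prove that no long step is possible when $L=\infty$. The plan is to follow a long step by a sequence of steps that returns exactly to its starting point.

**LEMMA 2.3.** *Let $p$ and finitely many $x_i,b_i$ lie in a finite-dimensional space $E$, and let $\rho_i>0$. Suppose that*

$$\langle b_i,x_i-p\rangle\ge\rho_i^2,\qquad \rho_i^2+\langle b_i,x_j-x_i\rangle<\rho_i\rho_j\quad(j\ne i).$$

*Then there are a positive multiple $A:E\to E\times\mathbb R$ of an isometry and a polyhedron $Q\ni Ap$ such that $r_i=Ax_i-P_QAx_i$ satisfies $\|r_i\|=\rho_i$ and $A^*r_i=b_i$.*

*Proof.* For large $\Lambda$, put

$$Ax=(\Lambda x,0),\qquad r_i=\Big(b_i/\Lambda,\ \sqrt{\rho_i^2-\|b_i\|^2/\Lambda^2}\Big),$$

$$Q=\{y:\ \langle r_i,y-Ax_i+r_i\rangle\le0\text{ for all }i\}.$$

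The first hypothesis says that $Ap\in Q$. Since $\langle r_i,r_j\rangle\to\rho_i\rho_j$ as $\Lambda\to\infty$, the second gives $Ax_j-r_j\in Q$ for large $\Lambda$. The vector $r_j$ is normal to $Q$ at this point, so $P_QAx_j=Ax_j-r_j$. $\square$

Suppose that a rule $\Gamma$ on $D_\infty$ is long at an independent datum $d_0=(a_0,b_0,\rho_0)$, and put $u_0=a_0+b_0$. In the plane spanned by $a_0,b_0$, define $z$ and $z'$ by

$$\langle a_0,z\rangle=\|a_0\|^2,\qquad\langle b_0,z\rangle=\rho_0^2,\qquad z'=z-\Gamma(d_0)u_0 .$$

Since the step is long, $\|z'\|>\|z\|$. Put $\hat a=a_0/\|a_0\|$. The half-space $C=\{x:\langle\hat a,x\rangle\le0\}$ has residual $a(x)=\langle\hat a,x\rangle_+\hat a$, and $a(z)=a_0$.

Let $y$ be a $C^2$ curve on $[0,1]$ in a Hilbert space containing this plane, with $y(0)=z$ and $y(1)=z'$. Its divided difference

$$m(s,t)=\frac{y(s)-y(t)}{s-t},\qquad m(s,s)=y'(s),$$

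is continuous. We call $y$ a *return path* if it has the following two properties.

**(P1)** $\langle m(s,t),m(s,t')\rangle>0$ whenever $0\le t,t'\le s\le1$.

**(P2)** For some $\delta\in(0,1]$ and all $t\in[0,1)$, with $t^+=\min\{t+\delta,1\}$,

$$2\langle a(y(t^+)),\,y(t^+)-y(t)\rangle<\|y(t^+)-y(t)\|^2 .$$

**LEMMA 2.4.** *Suppose that a return path $y$ exists. Assume that either (a) $\langle\hat a,y(s)\rangle$ is nondecreasing, or (b) $\Gamma$ is not long at any datum with $\langle a,u\rangle<0$. Then $\Gamma$ is not acyclic.*

*Proof.* Assume that $\Gamma$ is acyclic.

*Step 1: choice of a solution.* Define $\psi$ by

$$2\psi(s)=(1-s)\|z\|^2+s\|z'\|^2-\|y(s)\|^2 .$$

Add one orthogonal coordinate, replace $y(s)$ by $(y(s),\epsilon\psi(s))$, and put $p=(0,-1/\epsilon)$. For small $\epsilon>0$, the endpoints, (P1), (P2) and the function $\langle\hat a,y(s)\rangle$ are preserved. Also $p\in C$ and $z-p\in W(d_0)$. The function

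$$\|y(s)-p\|^2=(1-s)\|z\|^2+s\|z'\|^2+\epsilon^2\psi(s)^2+\epsilon^{-2}$$

has positive derivative if $\epsilon$ is small. Fix such an $\epsilon$. Since $2\langle y(s)-y(t),y(s)-p\rangle\ge\|y(s)-p\|^2-\|y(t)-p\|^2$, we obtain

$$\langle m(s,t),y(s)-p\rangle>0\qquad(0\le t\le s\le1). \tag{2.6}$$

*Step 2: data along the path.* Put $\nu=\nu(s,t)=m(s,t)/\|m(s,t)\|$ and $\rho(s)=\rho_0e^{Ks}$, where $K$ will be large. For $t\le s$ and $\mu>0$, consider the triple

$$d(s,t;\mu):\qquad a=a(y(s)),\quad b=\mu\nu-a,\quad\rho=\rho(s).$$

It has $u=\mu\nu$. We first take

$$\mu=\mu_K(s,t):=\frac{K\rho(s)^2+\langle a,y'(s)\rangle}{\langle\nu,y'(s)\rangle}.$$

The vector $\hat b=b/(K\rho(s)^2)$ satisfies $\langle\hat b,y'(s)\rangle=1$. As $K\to\infty$, it tends uniformly to $\nu/\langle\nu,y'(s)\rangle$. By (P1), (2.6), compactness and Taylor's formula, there are $\kappa,M>0$, independent of $s$, $t$ and large $K$, such that

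$$\langle\hat b,y(s)-p\rangle\ge\kappa,\qquad\langle\hat b,y(s+\tau)-y(s)\rangle\le\tau+M\tau^2,$$

$$\langle\hat b,y(s+\tau)-y(s)\rangle\le\kappa\tau\quad\text{if }\tau<0,$$

whenever $s+\tau\in[0,1]$. We claim that, for large $K$,

$$\langle b,y(s)-p\rangle\ge\rho(s)^2,\qquad\rho(s)^2+\langle b,y(\sigma)-y(s)\rangle<\rho(s)\rho(\sigma)\quad(\sigma\ne s). \tag{2.7}$$

The first inequality holds once $K\kappa\ge1$. With $\tau=\sigma-s$, the second reads

$$1+K\langle\hat b,y(s+\tau)-y(s)\rangle<e^{K\tau}.$$

If $K\tau\le-1/\kappa$, its left side is nonpositive. Otherwise, for $K>2Me^{1/\kappa}$,

$$e^{K\tau}\ge1+K\tau+\tfrac12e^{-1/\kappa}K^2\tau^2>1+K\tau+KM\tau^2 .$$

This proves the claim.

For $s=1$, (P1) and (2.6) show that (2.7) persists for every $\mu\ge\mu_K(1,t)$. Below we use only $\mu=\mu_K(s,t)$ and, when $s=1$, these larger values. All the resulting triples are data, since $y(s)-p$ belongs to their sets $W$. As $y$ is Lipschitz, for large $K$ we also have

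$$\rho_0^2+\langle b_0,y(\sigma)-z\rangle<\rho_0\rho(\sigma)\qquad(0<\sigma\le1). \tag{2.8}$$

*Step 3: lengths of the steps.* Let $S(s,t;\mu)=\mu\,\Gamma(d(s,t;\mu))$. For large $K$ we have $\mu>\|a\|$, so $\langle b,u\rangle>0$. Under (a) we also have $\langle a,u\rangle\ge0$. We apply Lemma 2.2 when $\langle a,u\rangle\ge0$, and assumption (b) otherwise. This gives

$$S(s,t;\mu)\le2\max\{R/\mu,\ \langle a,\nu\rangle\}. \tag{2.9}$$

Here $R/\mu_K=O(1/K)$ uniformly. Put

$$F(s,t)=S(s,t;\mu_K(s,t))-\|y(s)-y(t)\| .$$

By (P1), the chords $\|y(t+\delta)-y(t)\|$ are bounded away from zero. Thus (P2) and (2.9) allow us to fix $K$ so large that, in addition to the above,

$$F(t^+,t)<0\quad\text{whenever }t^+<1. \tag{2.10}$$

*Step 4: closing the orbit.* The function $F$ is continuous and $F(t,t)>0$. Start with $s_0=0$. As long as $F(s_i^+,s_i)<0$, choose $s_{i+1}\in(s_i,s_i^+)$ with $F(s_{i+1},s_i)=0$.

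The function $S(s,t;\mu_K(s,t))$ has a positive minimum and $y$ is Lipschitz. So the increments $s_{i+1}-s_i$ are bounded away from zero, and the construction stops at some $s_N<1$. By (2.10), $s_N^+=1$ and $F(1,s_N)\ge0$. On the other hand, (2.9) and (P2) give

$$\limsup_{\mu\to\infty}S(1,s_N;\mu)<\|y(1)-y(s_N)\|.$$

Hence $S(1,s_N;\bar\mu)=\|y(1)-y(s_N)\|$ for some $\bar\mu\ge\mu_K(1,s_N)$.

Assign the datum $d_0$ to $z$ and the datum $d(1,s_N;\bar\mu)$ to $z'$. For $1\le i\le N$, assign $d(s_i,s_{i-1};\mu_K(s_i,s_{i-1}))$ to $y(s_i)$. Let $E$ be the span of these finitely many points, their vectors $a,b$, and $p$. By (2.7), (2.8) and $z-p\in W(d_0)$, Lemma 2.3 applies. Together with $C\cap E$, it gives a polyhedral problem that has the solution $p$ and the assigned data. For this problem, $T$ maps

$$z\mapsto z'\mapsto y(s_N)\mapsto\dots\mapsto y(s_0)=z,$$

which is a contradiction. $\square$

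**THEOREM 2.3.** *If a rule on $D_\infty$ is long at some datum, then Algorithm 2.1 has a periodic orbit outside the solution set of some consistent polyhedral problem.*

*Proof.* Suppose that $\Gamma$ is acyclic. By continuity, it suffices to exclude a long step at an independent datum $d_0$. We keep the notation introduced before Lemma 2.4.

*Case 1: $\langle a_0,u_0\rangle<0$.* Then $z'-z=\eta\hat a+\xi$, where $\eta>0$, $\xi\perp\hat a$ and $\xi\ne0$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. For $0<\delta\le\frac13$, choose a smooth curve $G$ in a Hilbert space orthogonal to $\hat a$, with

$$G(1)=\xi,\qquad\langle G(s),G(t)\rangle=\|\xi\|^2k(s,t),\qquad k(s,t)=e^{-(s-t)^2/\delta^2}.$$

Translates of a Gaussian in $L^2(\mathbb R)$ provide such a curve. Put

$$y(s)=z+\eta\chi(s)\hat a+sG(s).$$

For $t,t'<s$ we have $k(t,t')\ge k(s,t)k(s,t')$. Therefore

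$$\langle y(s)-y(t),y(s)-y(t')\rangle\ge\|\xi\|^2\big(s-tk(s,t)\big)\big(s-t'k(s,t')\big)\ge\|\xi\|^2(s-t)(s-t'). \tag{2.11}$$

This proves (P1), the cases $t=s$ or $t'=s$ following by continuity.

The left side of (P2) is at most $2(\|a_0\|+\eta)\eta\|\chi'\|_\infty\delta$. It vanishes unless $t^+>\frac13$ and $t<\frac23$. In that event $t^+=t+\delta$, and by (2.11) the right side is at least

$$\|\xi\|^2(t^+-t/e)^2\ge\|\xi\|^2/36 .$$

So (P2) holds for small $\delta$, and Lemma 2.4(a) gives a contradiction. Every datum with $\langle a,u\rangle<0$ is independent, so $\Gamma$ is not long at any such datum.

*Case 2: $\langle a_0,u_0\rangle\ge0$.* Take $y(s)=(1-s)z+sz'$ and $\delta=1$. Property (P1) is immediate, and the left side of (P2) is nonpositive. By Case 1, Lemma 2.4(b) applies and gives a contradiction. $\square$

**REMARK 2.2.** The absence of memory is essential in Theorem 2.3. Let $B_1$ be a subdifferential and use (2.2) with $v=a$ and a stored value $c\in(-1,0)$. Before each step, halve $c$ until $R+c\langle a,u\rangle\ge R/2$. Since $|\langle a,u\rangle|\le(1+\|A\|)R$, only finitely many halvings occur. Afterwards, the estimate in the proof of Theorem 2.1 holds along the orbit, and Algorithm 2.1 converges weakly.

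We turn to general maximal monotone operators. The next lemma transfers a circular orbit of Algorithm 2.1 to Algorithm 2.2. For nonexpansive maps, the insufficiency of $\alpha_n\to0$ and $\sum\alpha_n=\infty$ is due to Suzuki [14].

**LEMMA 2.5.** *Let $Tx=\zeta(|x|)x$ on $\mathbb C\setminus\{0\}$, where $\zeta(s)=1-\gamma(s)\mu$, $\mu\in\mathbb C\setminus\{0\}$, and $\gamma$ is positive and continuous. If $|\zeta(1)|=1$, then some permitted choice of $x_0,w,\{\alpha_n\}$ in Algorithm 2.2 gives $|x_n|\to1$.*

*Proof.* Put $\varphi(s)=s|\zeta(s)|$. Suppose first that $\varphi(s_k)>1$ for some sequence $s_k\uparrow1$. Take $w=0$ and $|x_0|=s_1$. The weight $1-s_k/\varphi(s_k)$ keeps the modulus equal to $s_k$. Repeat it until these weights sum to at least $1$. Then use the weight $1-s_{k+1}/\varphi(s_k)$ to pass to modulus $s_{k+1}$. This gives the required sequence.

Otherwise, $\varphi(s)\le1$ for all $s<1$ near $1$. If $\mu$ is real, then $\zeta(1)=-1$ and we work on the real line. If not, then $\zeta(1)\ne\pm1$. In either case there is $q$ such that, for every unit $y$, any $q$ consecutive points $\zeta(1)^jy$ include one with real part at least $\frac12$ and one with real part at most $-\frac12$.

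Take $w=4$. Call a point $y$ near the unit circle *correctable* if

$$|y|<1,\ \operatorname{Re}y>\tfrac13,\qquad\text{or}\qquad|y|>1,\ \operatorname{Re}y<-\tfrac13 .$$

The derivative of $|y+\alpha(w-y)|^2$ at $\alpha=0$ is $2(4\operatorname{Re}y-|y|^2)$. Hence a correctable point is moved onto the circle by a positive weight $\alpha$, which tends to $0$ uniformly as $|y|\to1$.

We choose the weights in blocks. A block starts with $|Tx_n|=1$ and uses a small first weight $\epsilon$. At each later index $j$, examine $y=Tx_j$.

- If $|y|=1$, start the next block.
- If $y$ is correctable, use the correcting weight. Then $|Tx_{j+1}|=1$, and the next block starts.
- Otherwise use a weight in $(0,\epsilon]$, so small that $|x_{j+1}|<1$ if $|y|<1$.

For small $\epsilon$, a block ends within $2q$ examinations. If it did not, the examined points would be uniformly close to an orbit of the rotation, by continuity. One of the first $q$ would have real part below $-\frac13$, and so would lie inside the circle. All later ones would stay inside, since $\varphi(s)\le1$ there. One of the next $q$ would then be correctable, a contradiction.

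Start from $x_0=1$ and use $\epsilon=1/(k+k_0)$ in the $k$-th block, with $k_0$ large. Then $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $|x_n|\to1$. $\square$

**THEOREM 2.4.** *Let $0<L\le\infty$ and let $\Gamma$ be a rule on $D_L$. The following are equivalent.*

*(i) $\Gamma<2\gamma_*$ on $D_L$.*

*(ii) Algorithm 2.1 converges on every problem (1.1) with $\|A\|\le L$.*

*(iii) Algorithm 2.2 converges on every problem (1.1) with $\|A\|\le L$.*

*Such a rule is nowhere long.*

*Proof.* Assume (i). We apply Lemma 2.1 with $h=0$. For $x\notin\Pi$, (1.3) gives

$$\varepsilon_p(x)=\Gamma\big(\langle u,x-p\rangle-\tfrac12\Gamma\|u\|^2\big)>0 .$$

Suppose that $\{x_k\}$ is bounded, $\varepsilon_p(x_k)\to0$ and $\inf R(x_k)>0$. Along a subsequence, the numbers $\rho(x_k)$ and the Gram matrices of $a(x_k),b(x_k),x_k-p$ converge. Call the first limit $\rho$, and realize the second by vectors $a,b,z\in\mathbb R^3$. Then $\|b\|\le\|A\|\rho$, so $d=(a,b,\rho)\in D_L$ with $z\in W(d)$. By continuity, $2\langle u,z\rangle=\Gamma(d)\|u\|^2$, contrary to (i). Thus the lemma gives (ii) and (iii).

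Conversely, suppose that $\Gamma(d)\ge2\gamma_*(d)$ for some $d\in D_L$. Choose $z$ by (1.4) with $\gamma=\Gamma(d)$. Then $z\ne0$ and $\|z-\gamma u\|=\|z\|$. Regard $a,b,z$ as elements of $\mathbb C=\mathbb R^2$. Put $k=|b|/\rho$ if $\rho>0$, and $k=\min\{1,L\}$ otherwise. Set

$$A=kI,\qquad\mu_1=\frac az,\qquad\mu_2=\frac{b}{k^2z}.$$

Since $z\in W(d)$, we have $\operatorname{Re}\mu_i\ge|\mu_i|^2$. So multiplication by $\mu_i$ is firmly nonexpansive, and it equals $I-J_i$ for a maximal monotone operator $B_i$.

For this problem $u(x)=\mu x$, where $\mu=(a+b)/z\ne0$, and hence $\Pi=\{0\}$. The datum $d(x)$ depends only on $|x|$, and $d(z)=d$. Therefore $T$ maps the circle $|x|=|z|$ into itself, and (ii) fails. Lemma 2.5, applied in the variable $x/|z|$, shows that (iii) fails.

Finally, (i) gives $\Gamma<2\gamma_W$ at independent data, so $\Gamma\le2\gamma_W$ everywhere by continuity. $\square$

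**COROLLARY 2.1.** *Suppose that a rule $\Gamma$ on $D_\infty$ makes Algorithm 2.1 converge on all polyhedral problems. Then, for $0<\theta<1$, the rule $\theta\Gamma$ makes both algorithms converge on every problem (1.1).*

*Proof.* Theorem 2.3 gives $\theta\Gamma<2\gamma_W\le2\gamma_*$. Apply Theorem 2.4. $\square$

**COROLLARY 2.2.** *With the step $\gamma_P$, each of the two algorithms converges on all problems with $\|A\|\le L$ if and only if $L<\sqrt2$.*

*Proof.* If $L<\sqrt2$, then $\|a\|^2+\|b\|^2<2R$ on $D_L$. If $L\ge\sqrt2$, then $D_L$ contains a datum with $a=0$ and $\|b\|=\sqrt2\rho$, at which $\gamma_P=1=2\gamma_*$. Apply Theorem 2.4. $\square$

Thus the convergence theorems of [7] should be read with $\gamma_W$ in place of the printed step. We close with two illustrations.

**EXAMPLE 2.1.** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $C=\mathbb R\times\{0\}$, $Q=\{0\}$ and $A(s,t)=4s-3t$. Then $\Pi=\{0\}$ and we may take $L=5$. Use (2.2) with $v=a$, $c=-0.3$ and $\omega=1.9$. At $x=(1,1)$ we have $a=(0,1)$, $u=(4,-2)$ and $R=2$, so

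$$\Gamma=0.247>0.2=2\gamma_W,\qquad Tx=(0.012,\ 1.494).$$

The squared distance to the solution increases from $2$ to about $2.232$. The function $2V_0(s,t)=s^2+0.7t^2$ decreases from $1.7$ to about $1.563$.

**EXAMPLE 2.2.** Let $H_1=H_2=\mathbb R$, $\lambda=1$, $B_1x=x-1$, $B_2y=2(y+k)$ and $Ax=-kx$. The solution is $1$, and $k=1$ is the example of [7]. With $x_0=5$, $w=1$ and $\alpha_n=1/(n+4)$, Algorithm 2.2 gives $x_n=1+12q^n/(n+3)$, with $q$ as in Table 1.

| | $k=1$, either step | $k=2$, step $\gamma_W$ | $k=2$, step $\gamma_P$ |
|---|---|---|---|
| $q$ | $17/42$ | $41/114$ | $-151/114$ |
| $x_1$ | 2.2143 | 2.0789 | −2.9737 |
| $x_2$ | 1.3932 | 1.3104 | 5.2107 |
| $x_4$ | 1.0460 | 1.0287 | 6.2768 |
| $x_8$ | 1.0008 | 1.0003 | 11.3363 |
| $x_{16}$ | 1.0000 | 1.0000 | 57.6998 |

*Table 1: Iterates for the two steps in (1.2).*

For $k=1$ the two formulas coincide, so the computation in [7] cannot distinguish them. For $k=2$ the iteration with the printed step diverges.

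## 3. Conclusions

For continuous rules without memory, we have determined when an estimate of the operator norm allows a step beyond $2\gamma_W$. For split feasibility and split minimization problems, it does so exactly at the data that violate (2.5). Without the estimate, every such step leads to a periodic orbit on some polyhedral problem. For general maximal monotone operators, convergence on all problems is equivalent to $\Gamma<2\gamma_*$, with or without the estimate. We have not determined the largest admissible step at data that violate (2.5), and we make no claim that long steps improve the rate of convergence.
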